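\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\title{Typical size of the complete solution of a tropical optimization problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}

\begin{document}

\maketitle

\begin{abstract}
We consider the tropical optimization problem to minimize $(\bm{A}\bm{x})^{-}\bm{x}$ for a matrix $\bm{A}$ of order $n$. Its solutions are known to be the linear combinations of finitely many vectors, but exponentially many vectors may be needed. We show that this behaviour is exceptional. For independent entries uniform on $(0,1)$ in the max-times algebra, the least number $N$ of vectors satisfies a limit law: $n^{-1/2}\ln N$ converges in distribution to an explicit random variable with values between $2$ and $2.073$ and an atom of mass $1/e$. In the same model, matrix sparsification needs exponentially many subsets to cover the solutions. For normal entries in the max-plus algebra, $N$ is at most quasi-polynomial with high probability. Finally, for an arbitrary matrix with entries in $[0,1]$ perturbed by normal noise of standard deviation $\sigma\leq1$, we prove that $\ln N=O(\sqrt{n/\sigma}\ln n)$ with high probability. This identifies $1/n$, up to logarithmic factors, as the noise level at which exponential size disappears. A backtracking procedure obtains the complete solution within the same bounds on time.
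\end{abstract}

\section{Introduction}

Tropical optimization studies extremal problems written in terms of semirings with idempotent addition. One of its aims is a complete solution, that is, a formula that gives every optimal vector. Such a formula is useful in scheduling and decision making, where one often has to choose among the optimal vectors by a further criterion.

Krivulin \cite{Krivulin2018} obtained complete solutions of the problems
\begin{equation*}
\text{minimize}\quad(\bm{A}\bm{x})^{-}\bm{x},
\qquad\qquad
\text{minimize}\quad\bm{x}^{-}\bm{A}\bm{x}\oplus(\bm{A}\bm{x})^{-}\bm{x},
\end{equation*}
called the component and composite problems. His method generates sparsified copies of $\bm{A}$ by backtracking, computes a Kleene star for each copy, and collects the independent columns into a matrix $\bm{S}$. The solutions are then $\bm{x}=\bm{S}\bm{v}$. The complexity of the method is left open in \cite{Krivulin2018}. Behind it lies a question that concerns every method: how large is $\bm{S}$?

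The solutions of the component problem are supereigenvectors of $\bm{A}$ \cite{Butkovic2016}. Wang and Wang \cite{Wang2014} found generators of the supereigenvector cone, and Sergeev \cite{Sergeev2015} determined which of them are extremal; see also \cite{SergeevWang,WangSergeev}. The general bound on the number of extremals \cite{Allamigeon2011} is exponential in $n$, and simple examples show that exponential growth occurs. Probabilistic results exist for the zeros of tropical polynomials \cite{Baccelli} and for the tropical simplex method \cite{Allamigeon2014}, but we know of none for the size of a complete solution.

In this paper, we prove that the complete solution typically has subexponential size. For uniform entries we find the exact growth, $\exp((\xi+o(1))\sqrt{n})$, together with the limit law of the coefficient $\xi$, which remains random. For normal entries the size is at most $\exp((\ln n)^{O(1)})$. We also give a smoothed bound, in the sense of Spielman and Teng \cite{Spielman2004}, which applies to every matrix with bounded entries after a small perturbation.

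The proofs use several earlier ideas. The description of $\bm{S}$ by paths is a special case of \cite{Wang2014,Sergeev2015}. For uniform entries we rely on theorems of Mathieu and Wilson \cite{Mathieu2013} and of Ding, Sun and Wilson \cite{Ding2015} about the optimal cycle, and we estimate a search tree by a random descent, as in Knuth \cite{Knuth1975}. For normal entries we confine paths to a strip, following \cite{Brunet1997,Ding2015}. The smoothed bound rests on a count of nearly optimal sets, whose conditioning argument comes from the isolation lemmas of \cite{Mulmuley1987,Beier2006}.

Section~\ref{S-PDR} collects definitions and cited results, and Section~\ref{S-TOP} states the problems. Section~\ref{S-SCS} describes the smallest matrix $\bm{S}$. Sections~\ref{S-U}, \ref{S-N} and~\ref{S-P} treat uniform, normal and perturbed matrices. Section~\ref{S-C} lists what remains open.

\section{Preliminary definitions and results}
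\label{S-PDR}

\subsection{Idempotent semifield, matrices and graphs}

We work in the max-plus semifield $\mathbb{R}\cup\{-\infty\}$, with $\oplus=\max$, $\otimes=+$, $\mathbb{0}=-\infty$ and $\mathbb{1}=0$; see \cite{Butkovic2010}. The logarithm identifies it with the max-times semifield. Operations on matrices and vectors are tropical, whereas formulas for their entries use ordinary arithmetic. A vector is \emph{regular} if its entries are finite, and then $\bm{x}^{-}$ is the row vector with entries $-x_{i}$. For a matrix of order $n$, we write $\bm{B}^{\ast}=\bm{I}\oplus\bm{B}\oplus\cdots\oplus\bm{B}^{n-1}$ and $\mathop\mathrm{Tr}(\bm{B})=\mathop\mathrm{tr}\bm{B}\oplus\cdots\oplus\mathop\mathrm{tr}\bm{B}^{n}$.

Throughout, $\bm{A}=(a_{ij})$ has order $n$ and finite entries. We regard $a_{ij}$ as the weight of the arc from $i$ to $j$ in the complete digraph with loops. Paths and cycles have no repeated vertices. The eigenvalue $\lambda$ of $\bm{A}$ is the maximum mean weight of a cycle, and a cycle that attains it is \emph{critical}. We call
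\begin{equation*}
s_{ij}=\lambda-a_{ij}
\end{equation*}
the \emph{length} of the arc. Closed walks have nonnegative length, and the cycles of length zero are the critical ones. No arc is longer than $\Delta=\max a_{ij}-\min a_{ij}$.

\subsection{Probabilistic and combinatorial results}

An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$. All estimates are made for sufficiently large $n$. We use the inequalities of Chernoff, Hoeffding, Paley--Zygmund and Efron--Stein \cite{Boucheron2013}. The last states that $\mathop\mathrm{Var}X\leq\sum_{e}\E(X^{(e)}-X)_{+}^{2}$, where $X^{(e)}$ is obtained from a function $X$ of independent variables by resampling variable $e$. We also use Pr\'ekopa's theorem \cite{Prekopa1973} that marginals of log-concave functions are log-concave.

A finite family of sets \emph{shatters} a set $J$ if every subset of $J$ is the intersection of $J$ with a member of the family. By Pajor's lemma \cite{Pajor1985}, a family shatters at least as many sets as it has members.

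For $0\leq t\leq1/e$, let $T(t)$ be the solution in $[0,1]$ of $Te^{-T}=t$.

\begin{theorem}[\cite{Mathieu2013,Ding2015}]
\label{T-cycle}
Let the arcs have independent exponential costs of mean $n$, and let $\theta_{n}$ be the minimum mean cost of a cycle. Then the following statements hold:
\begin{enumerate}
\item $\Prob(\theta_{n}>t)\to e^{-T(t)}$ for $0\leq t<1/e$.
\item W.h.p.\ $\theta_{n}\leq1/e+2\ln^{-2}n$, and the optimal cycle has at most $\ln^{3.5}n$ arcs.
\end{enumerate}
\end{theorem}

The cited papers treat the digraph without loops. There the limit is $e^{t-T(t)}$, and the number of arcs is bounded in probability when $\theta_{n}\leq1/e$ \cite{Mathieu2013}. When $\theta_{n}>1/e$, the number of arcs is of order $\ln^{3}n$ and $e\theta_{n}=1+\pi^{2}/(2\ln^{2}n)+O(\ln^{-3}n)$ in probability \cite{Ding2015}. Loops replace $\theta_{n}$ by its minimum with an independent exponential variable of mean one, which gives the form above.

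\section{Tropical optimization problems}
\label{S-TOP}

The component and composite problems ask for regular vectors $\bm{x}$ that
\begin{align}
&\text{minimize}\quad(\bm{A}\bm{x})^{-}\bm{x},
\label{P-component}
\\
&\text{minimize}\quad\bm{x}^{-}\bm{A}\bm{x}\oplus(\bm{A}\bm{x})^{-}\bm{x}.
\label{P-composite}
\end{align}

For a map $\pi$ of $\{1,\ldots,n\}$ into itself, the sparsified matrix $\bm{A}_{\pi}$ keeps the entries $a_{i\pi(i)}$ and has $\mathbb{0}$ elsewhere. Put $\bm{B}_{\pi}=\bm{A}_{\pi}^{-}(\bm{A}\oplus\lambda\bm{I})$, where $\bm{A}_{\pi}^{-}$ is the transpose with the finite entries negated.

\begin{theorem}[\cite{Krivulin2018}]
\label{T-known}
The following statements hold:
\begin{enumerate}
\item The solutions of \eqref{P-component} are the regular vectors in $V=\{\bm{x}:\lambda\bm{x}\leq\bm{A}\bm{x}\}$.
\item They form the union of the sets $V_{\pi}=\{\bm{B}_{\pi}^{\ast}\bm{u}:\bm{u}\text{ regular}\}$ over all $\pi$ with $\mathop\mathrm{Tr}(\bm{B}_{\pi})\leq\mathbb{1}$. Every $\bm{x}\in V_{\pi}$ satisfies $\bm{A}_{\pi}\bm{x}=\bm{A}\bm{x}$.
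\item With $\mu=\lambda\oplus\lambda^{-1}$, the solutions of \eqref{P-composite} are the regular vectors that satisfy $\bm{A}\bm{x}\leq\mu\bm{x}$ and $\bm{x}\leq\mu\bm{A}\bm{x}$.
\end{enumerate}
\end{theorem}

Let $N(\bm{A})$ be the least number of columns in a matrix $\bm{S}$ such that the solutions of \eqref{P-component} are exactly the vectors $\bm{S}\bm{v}$ with $\bm{v}$ regular. The next lemma carries our upper bounds on $N(\bm{A})$ over to the composite problem whenever $\lambda\leq\mathbb{1}$.

\begin{lemma}
If $\lambda\leq\mathbb{1}$, then the solutions of \eqref{P-composite} are the vectors $(\lambda\bm{A})^{\ast}\bm{S}\bm{v}$ with $\bm{v}$ regular.
\end{lemma}
\begin{proof}
Put $\bm{B}=\lambda\bm{A}$, so that $\mathop\mathrm{Tr}(\bm{B})\leq\mathbb{1}$. The solutions are the regular $\bm{x}\in V$ with $\bm{B}\bm{x}\leq\bm{x}$, and these satisfy $\bm{x}=\bm{B}^{\ast}\bm{x}$. Conversely, if $\bm{y}\in V$ and $\bm{x}=\bm{B}^{\ast}\bm{y}$, then $\bm{B}\bm{x}\leq\bm{x}$ and $\bm{A}\bm{x}=\bm{B}^{\ast}\bm{A}\bm{y}\geq\lambda\bm{x}$.
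\end{proof}

\section{Structure of complete solution}
\label{S-SCS}

\subsection{Derivation of minimal generating set}

Suppose that the critical cycle $\Gamma$ is unique. Fix numbers $x_{i}^{0}$, $i\in\Gamma$, such that $x_{i}^{0}=x_{j}^{0}-s_{ij}$ on each arc $(i,j)$ of $\Gamma$. Given distinct vertices $v_{1},\ldots,v_{k}$ outside $\Gamma$, where $k\geq0$, define a vector $\bm{x}$ by $x_{i}=x_{i}^{0}$ on $\Gamma$, by
\begin{equation}
x_{v_{l}}=\max\bigl\{x_{j}-s_{v_{l}j}:j\in\Gamma\cup\{v_{1},\ldots,v_{l-1}\}\bigr\},
\qquad l=1,\ldots,k,
\label{E-chain}
\end{equation}
and by $\mathbb{0}$ elsewhere.

We call $\bm{A}$ \emph{generic} if $\Gamma$ is unique and every such maximum is attained once. A violation gives a nontrivial rational linear relation between the entries, so all our random matrices are almost surely generic.

The sequence is a \emph{chain} if the maximum in \eqref{E-chain} is attained at $v_{l-1}$ for each $l\geq2$. If $k\geq1$, denote by $v_{0}\in\Gamma$ the maximizer for $l=1$. The path $v_{k}\to\cdots\to v_{0}$ of a chain satisfies
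\begin{equation}
\sum_{l=j+1}^{i}s_{v_{l}v_{l-1}}\leq s_{v_{i}v_{j}}\leq\Delta,
\qquad 0\leq j<i\leq k.
\label{I-chord}
\end{equation}

\begin{lemma}
\label{L-chains}
For a generic matrix, $N(\bm{A})$ equals the number of chains, and the vectors of the chains can be taken as the columns of $\bm{S}$. Moreover, $N(\bm{A})\leq2^{n}$.
\end{lemma}
\begin{proof}
The vectors of chains lie in $V$. To see that they generate $V$, take $\bm{y}\in V$ and a finite entry $y_{i}$. Starting at $i$, follow arcs $(v,j)$ with $y_{v}\leq y_{j}-s_{vj}$ until a cycle closes. This cycle has nonpositive length, so it is $\Gamma$, and $\bm{y}$ differs from $\bm{x}^{0}$ on $\Gamma$ by a constant.

With a path from $i$ that meets $\Gamma$ only at its end, associate the vector $\bm{z}$ that has $z_{i}=y_{i}$, satisfies $z_{v}=z_{j}-s_{vj}$ on the arcs of the path and of $\Gamma$, and is $\mathbb{0}$ elsewhere. The path just found gives $\bm{z}\leq\bm{y}$. Among the paths with this property, choose one whose vector is least on $\Gamma$.

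Suppose that $z_{j}-s_{vj}>z_{v}$ for a vertex $v\notin\Gamma$ of the path and a vertex $j$ that is further along it or in $\Gamma$. The shortcut $(v,j)$ would then lower $\bm{z}$ on $\Gamma$ without raising any entry, which is impossible. Thus $\bm{z}$ is a multiple of the vector of a chain. The tropical sum of these vectors over $i$ is $\bm{y}$.

Now let $\bm{x}$ be the vector of a chain. We have
\begin{equation}
x_{v_{l}}>x_{j}-s_{v_{l}j}\qquad\text{for all }j\ne v_{l-1}.
\label{I-strict}
\end{equation}
For the indices in \eqref{E-chain} this holds by definition. For $j=v_{m}$ with $m\geq l$, it says that the cycle $v_{m}\to\cdots\to v_{l}\to v_{m}$ has positive length.

If $\bm{y}\in V$, $\bm{y}\leq\bm{x}$ and $y_{v_{k}}=x_{v_{k}}$, then \eqref{I-strict} forces equality at $v_{k-1},\ldots,v_{0}$, and hence $\bm{y}=\bm{x}$. For $k=0$ the same holds with any $v_{0}\in\Gamma$. Therefore every generating set of $V$ contains a multiple of $\bm{x}$.

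Suppose two chains have the same vertex set and the vectors $\bm{x}$ and $\bm{x}'$. The inequalities $x_{v}\geq x_{j}-s_{vj}$, applied along the second chain, give $\bm{x}\geq\bm{x}'$. By symmetry $\bm{x}=\bm{x}'$, and by \eqref{I-strict} the chains coincide. So there are at most $2^{n}$ chains, and their vectors are pairwise non-proportional.

Finally, the regular vectors are dense in $V$ and finitely generated cones are closed, so the columns of any admissible $\bm{S}$ generate $V$. Conversely, each single vertex outside $\Gamma$ is a chain, so regular coefficients give regular vectors. In a representation of a regular vector, coefficients $\mathbb{0}$ can be replaced by sufficiently small finite ones.
\end{proof}

\subsection{Backtracking procedure for generating chains}

An initial segment of a chain is a chain, so the chains form a tree. We compute $\lambda$ and $\Gamma$ in $O(n^{3})$ operations \cite{Karp1978}, and then traverse the tree in depth-first order.

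For each vertex $v$ outside the current support, we keep $h_{v}=\max_{j}(x_{j}-s_{vj})$. Appending a vertex updates these numbers in $O(n)$ operations. The extensions of the new chain are exactly the vertices whose number has increased. The procedure thus produces $\bm{S}$ in $O(n^{3}+nN(\bm{A}))$ operations.

\begin{example}
The following matrix has $\lambda=0$, and $\Gamma$ is the loop at vertex $1$. Its chains are the empty one, $(2)$, $(3)$, $(4)$, $(2,3)$ and $(2,4)$, which give
\begin{equation*}
\bm{A}=
\left(\begin{array}{rrrr}
0&-9&-9&-9\\
-1&-9&-9&-9\\
-5&-1&-9&-9\\
-7&-2&-3&-9
\end{array}\right),
\qquad
\bm{S}=
\left(\begin{array}{rrrrrr}
0&0&0&0&0&0\\
\mathbb{0}&-1&\mathbb{0}&\mathbb{0}&-1&-1\\
\mathbb{0}&\mathbb{0}&-5&\mathbb{0}&-2&\mathbb{0}\\
\mathbb{0}&\mathbb{0}&\mathbb{0}&-7&\mathbb{0}&-3
\end{array}\right).
\end{equation*}
\end{example}

\begin{example}
\label{X-exp}
Let $n=2k+1$. Layer $0$ consists of one vertex with a loop of weight $1$, and layers $1,\ldots,k$ have two vertices each. Arcs from layer $l$ to layer $l-1$ have weight $1-1/(4k)$, and all other arcs have weight $0$.

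After any generic perturbation of the entries by less than $1/(8k)$, the loop is critical. The arcs from a layer to the preceding one are shorter than $1/(2k)$, and the remaining arcs are longer than $3/4$. Every choice of one vertex in each of the layers $1,\ldots,k$ is then a chain, so $N(\bm{A})\geq2^{k}$.
\end{example}

\section{Problem with uniformly distributed entries}
\label{S-U}

In this section, the entries are independent and uniform on $(0,1)$ in the max-times semifield. In max-plus terms, the \emph{costs} $c_{ij}=-na_{ij}$ are exponential with mean $n$, and $\theta_{n}=-n\lambda$. We rescale lengths by $n$, so that $s_{ij}=c_{ij}-\theta_{n}$. For $0\leq t\leq2/5$, put
\begin{equation*}
\Phi(t)=2e^{T(t/2)/2}\left(1-\frac{T(t/2)}{3}\right).
\end{equation*}

\begin{theorem}
\label{T-uniform}
The difference $n^{-1/2}\ln N(\bm{A})-\Phi(\theta_{n})$ tends to zero in probability. Consequently,
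\begin{equation*}
\frac{\ln N(\bm{A})}{\sqrt{n}}\longrightarrow\Phi(\zeta e^{-\zeta})
\end{equation*}
in distribution, where $\zeta$ is the minimum of $1$ and an exponential variable of mean one. The limit lies between $\Phi(0)=2$ and $\Phi(1/e)=2.072\ldots$, and equals the latter with probability $1/e$.
\end{theorem}

The function $\Phi$ arises as the maximum over $0<\kappa\leq3$ of
\begin{equation*}
G_{t}(\kappa)=2\kappa-2\kappa\ln\kappa+t\kappa^{3}/6.
\end{equation*}
Indeed, with $u=\kappa^{2}$ we have $G_{t}'(\kappa)=tu/2-\ln u$. This is convex in $u$, positive near $0$ and negative at $u=9$. Its only root in between is $u=e^{T(t/2)}$, where $G_{t}=\Phi(t)$. In particular, $\Phi$ is increasing and Lipschitz.

\subsection{Costs of long paths}

We first show that long paths are on average more expensive than the critical cycle. Put $R=12\ln n$, $L=\lceil\ln^{12}n\rceil$ and $g=\ln^{-4}n$.

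\begin{lemma}
\label{L-gap}
W.h.p.\ each vertex is joined to each other vertex by a path of cost at most $R$, and every path with $L$ arcs has cost at least $L(\theta_{n}+g)$.
\end{lemma}
\begin{proof}
As in \cite{Janson1999}, the largest distance from a fixed vertex is a sum $D$ of independent exponential variables with rates $k(n-k)/n$, $1\leq k<n$. Hence
\begin{equation*}
\E e^{D/4}\leq\exp\sum_{k=1}^{n-1}\frac{n}{2k(n-k)}\leq en.
\end{equation*}
Markov's inequality and a union bound give the first claim.

Let $X$ be the minimum of $\sum\min(c_{ij},R)$ over the paths with $L$ arcs, and put $m=\E X/L$. Resampling an arc can increase $X$ only if the arc is on a chosen optimal path, and then by at most $R$. Thus $\mathop\mathrm{Var}X\leq LR^{2}$, and $|X/L-m|\leq g$ w.h.p.

In the optimal path, replace each arc of cost above $R$ by a path of cost at most $R$, and close the walk in the same way. This gives $X+R\geq L\theta_{n}$. Therefore $\theta_{n}\leq m+2g$ w.h.p., and $\liminf m\geq1/e$ by Theorem~\ref{T-cycle}.

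Let $\theta'$ be the minimum mean cost over cycles with at most $\ell=\ln^{3.5}n$ arcs, so that $\theta'=\theta_{n}$ w.h.p. We claim that
\begin{equation}
\Prob(\theta'\leq qt)\geq q^{\ell}\,\Prob(\theta'\leq t),\qquad0<q<1.
\label{I-thin}
\end{equation}
Write each cost as the minimum of independent exponential variables $c'$ and $c''$ with rates $q/n$ and $(1-q)/n$. Independently of the costs, the minimum is attained by $c'$ with probability $q$. With probability at least $q^{\ell}$, this happens on all arcs of the cycle that defines $\theta'$. Since the variables $qc'$ have the law of the original costs, \eqref{I-thin} follows.

Take $t=m+2g$ and $qt=m-2g$. Then $q^{\ell}=1-O(g\ell)\to1$, so $\theta_{n}\leq m-2g\leq X/L-g$ w.h.p.
\end{proof}

\subsection{Derivation of upper bound}

\begin{lemma}
\label{L-upper}
W.h.p.\ $\ln N(\bm{A})\leq\Phi(\theta_{n})\sqrt{n}+O(\ln n)$.
\end{lemma}
\begin{proof}
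Put $\eta=3\ln^{-2}n$. Fix $k\geq2$ and a multiple $t$ of $1/n$ with $0\leq t\leq1/e+\eta$. For a path $v_{k}\to\cdots\to v_{0}$, write $c_{l}=c_{v_{l}v_{l-1}}$. Let $Y_{k,t}$ count the paths that satisfy
\begin{align}
c_{v_{i}v_{j}}&\geq\sum_{l=j+1}^{i}(c_{l}-t)&&\text{for all }i\geq j+2,
\label{I-U1}
\\
\sum_{l\in I}(c_{l}-t-g/2)&\geq-L&&\text{for all intervals }I.
\label{I-U2}
\end{align}
By Theorem~\ref{T-cycle}, w.h.p.\ some such $t$ lies in $[\theta_{n},\theta_{n}+1/n]$. By \eqref{I-chord} and Lemma~\ref{L-gap}, w.h.p.\ $N(\bm{A})\leq n+\sum_{k}Y_{k,t}$ for this $t$.

Given $c_{1},\ldots,c_{k}$, the probability of \eqref{I-U1} is at most
\begin{equation*}
\exp\Bigl(-\sum_{l=1}^{k}\beta_{l}(c_{l}-t)\Bigr),
\qquad
\beta_{l}=\frac{l(k+1-l)-1}{n}.
\end{equation*}
There are at most $n^{k+1}$ paths, and the joint density of the $c_{l}$ is at most $n^{-k}$. Also, $k^{3}/(6n)\leq\sum\beta_{l}\leq(k+2)^{3}/(6n)$.

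Suppose that $k\leq3\sqrt{n}$. Ignoring \eqref{I-U2} and integrating, we obtain
\begin{equation*}
\E Y_{k,t}\leq n\prod_{l=1}^{k}\frac{e^{t\beta_{l}}}{\beta_{l}}
\leq\frac{4n^{k+1}}{(k!)^{2}}\exp\frac{t(k+2)^{3}}{6n}.
\end{equation*}
Since $k!\geq(k/e)^{k}$, the logarithm is at most $\sqrt{n}\,G_{t}(k/\sqrt{n})+O(\ln n)$.

Suppose that $k>3\sqrt{n}$. Split $\beta_{l}=\alpha_{l}+\gamma_{l}$ with $\alpha_{l}=\min(\beta_{l},e)$. The sets $\{l:\gamma_{l}>r\}$ are intervals, and $\gamma_{l}\leq k^{2}/n$. Integrating \eqref{I-U2} over $r$ gives
\begin{equation*}
\sum_{l}\gamma_{l}(c_{l}-t)\geq\frac{g}{2}\Bigl(\frac{k^{3}}{6n}-ek\Bigr)-\frac{Lk^{2}}{n}\geq\frac{gk^{3}}{20n}-2gk.
\end{equation*}
Let $\psi(\alpha)=\alpha/e-\ln\alpha$ on $(0,e]$, and $\psi=0$ beyond $e$. Integration over the costs now yields
\begin{equation*}
\ln\E Y_{k,t}\leq\ln n+\sum_{l}\psi(\beta_{l})+(e\eta+2g)k-\frac{gk^{3}}{20n}.
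\end{equation*}
The last two terms add up to at most $O(\sqrt{n\eta^{3}/g})=o(\sqrt{n})$. The function $\psi$ is nonincreasing with integral $e/2$, and $\beta_{l}\geq\min(l,k+1-l)\,k/(2n)$. Hence $\sum\psi(\beta_{l})\leq2en/k<1.82\sqrt{n}$.

In both cases, $\ln\E Y_{k,t}\leq\Phi(t)\sqrt{n}+O(\ln n)$. There are at most $n^{2}$ pairs $(k,t)$, so w.h.p.\ $Y_{k,t}\leq n^{3}\E Y_{k,t}$ for all of them.
\end{proof}

\subsection{Derivation of lower bound}

We use the following property of the random tree in which the costs of the arcs from the children of each vertex form an independent Poisson process of rate $p$ on $(0,\infty)$.

\begin{lemma}
\label{L-tree}
Let $\ell\geq8$ and $pf\geq3/4$. Let $Y$ count the vertices of generation $\ell$ whose path to the root costs at most $\ell f$. Then $Y\geq(pf\ell)^{\ell}/(2\,\ell!)$ with probability at least $1/16$.
\end{lemma}
\begin{proof}
Put $y=pf\ell$, so that $\E Y=y^{\ell}/\ell!$. Classifying pairs of vertices by the generation $\ell-d$ of their last common ancestor, we find
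\begin{equation*}
\E Y^{2}=\sum_{d=0}^{\ell}\binom{2d}{d}\frac{y^{\ell+d}}{(\ell+d)!}.
\end{equation*}
The last term is $(\E Y)^{2}$. The ratio of term $d-1$ to term $d$ is
\begin{equation*}
\frac{d(\ell+d)}{2(2d-1)y}\leq\frac{\ell+1}{2y}\leq\frac{3}{4}.
\end{equation*}
Thus $\E Y^{2}\leq4(\E Y)^{2}$, and the Paley--Zygmund inequality applies.
\end{proof}

\begin{lemma}
\label{L-lower}
Fix $t\in[0,1/e]$ and $\varepsilon>0$. W.h.p.\ either $\theta_{n}<t$ or $\ln N(\bm{A})\geq(\Phi(t)-\varepsilon)\sqrt{n}$.
\end{lemma}
\begin{proof}
We build one chain by a randomized procedure that has many choices at each stage. A single run examines few columns, which keeps the analysis independent from stage to stage.

\emph{Parameters.} Put $u=e^{T(t/2)}<1.262$, $k=\sqrt{un}$, and
\begin{equation*}
f(y)=\frac{1}{uy(1-y)},\qquad p(y)=(1-y)e^{uty^{2}/2},\qquad0<y<1.
\end{equation*}
Then $f>t$ and $pf\geq1/u$, and direct integration gives
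\begin{equation}
u\int_{0}^{y}z(f(z)-t)\,dz=-\ln p(y),
\qquad
\sqrt{u}\int_{0}^{1}\ln\bigl(e\,p(y)f(y)\bigr)\,dy=\Phi(t).
\label{E-profile}
\end{equation}
Take a small $\delta\leq1/20$, put $K=100/\delta$, and take a large integer $\ell\geq3uK/\delta$. The chain will consist of blocks of $\ell+1$ vertices, one block for each $b\geq1$ with $y_{b}=\delta+b(\ell+1)/k\leq1-\delta$. Define
\begin{equation*}
f_{b}=f(y_{b}),\qquad p_{b}=(1-\delta)p(y_{b}),\qquad M_{b}=\frac{(p_{b}f_{b}\ell)^{\ell}}{2\,\ell!}.
\end{equation*}
We have $p_{b}\geq\delta/2$ and $p_{b}f_{b}\geq3/4$. By Stirling's formula and \eqref{E-profile}, we can fix $\delta$ and then $\ell$ so that
\begin{equation}
\sum_{b}\ln M_{b}\geq(\Phi(t)-\varepsilon/2)\sqrt{n}.
\label{I-entropy}
\end{equation}

Fix a nonrandom set $Z$ of at most $\ln^{4}n$ vertices, to serve as block $0$, and a vertex $v_{0}\in Z$. Put
\begin{equation*}
\tau_{0b}=\sqrt{n}\ln n,
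\qquad
\tau_{ab}=n^{1/4}+\sum_{i=a}^{b}\bigl(\ell(f_{i}-t)+K\bigr),\quad1\leq a<b.
\end{equation*}
At stage $b$, a vertex $v$ is \emph{far} from a vertex $j$ of block $a$ if $c_{vj}>\tau_{ab}$.

\emph{Supply of vertices.} For any nonrandom choice of blocks $1,\ldots,b-1$, a new vertex is far from all vertices of blocks $0,\ldots,b-1$ with probability $e^{-H}$, where
\begin{equation*}
H\leq\frac{1}{n}\sum_{i=1}^{b}i(\ell+1)\bigl(\ell(f_{i}-t)+K\bigr)+o(1)
\leq-\ln p(y_{b})+\frac{uK}{\ell}+o(1).
\end{equation*}
Here we used $i(\ell+1)\leq ky_{i}$ and \eqref{E-profile}. The probability is thus at least $(1-\delta/2)p(y_{b})$, independently for different new vertices.

There are $n^{O(\sqrt{n})}$ choices of blocks. By Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$ every choice leaves at least $p_{b}n+n^{0.9}$ such vertices. Also, with probability $1-e^{-\Omega(n^{0.1})}$, each vertex is entered by at most $2n^{0.1}$ arcs of cost at most $n^{0.1}$. Let $\mathcal{E}$ be the intersection of these two events.

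\emph{Procedure.} To \emph{open} a vertex $j$ means to reveal the column $(c_{vj})_{v}$. The columns of unopened vertices are independent of the past. The \emph{tip} is the last vertex built, and it is the only vertex of the existing blocks that is unopened. At the start, the tip is $v_{0}$ and the rest of $Z$ is opened. Stage $b$ runs as follows.
\begin{enumerate}
\item Let $U$ be the set of unopened vertices outside the blocks that are far from all vertices of the blocks, except possibly the tip. Open the tip. The \emph{candidates} are the vertices of $U$ whose arc to the tip costs at most $n^{0.1}$. The \emph{pool} consists of the vertices of $U$ that are far from the tip.
\item Try the candidates in increasing order of cost. In a trial, take the first $\lceil p_{b}n\rceil$ unopened vertices of the pool. Among them, grow by breadth-first search the tree of paths to the candidate that have at most $\ell$ arcs and cost at most $\ell f_{b}$. Vertices of generation $\ell$ are not opened.
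\item Abandon the trial if it needs to open more than $\ln n$ vertices, or if some vertex has arcs of cost at most $\ell f_{b}$ to two vertices opened in it. Otherwise, the trial is successful if generation $\ell$ has at least $M_{b}$ vertices.
\item At the first success, choose a vertex of generation $\ell$ uniformly as the new tip. Its branch, including the candidate, is block $b$. Let $z_{b}$ be the cost of the arc from the candidate to the old tip.
\end{enumerate}
The procedure fails if no candidate succeeds, or if the pool ever has fewer than $p_{b}n$ unopened vertices. The latter cannot happen on $\mathcal{E}$, since only $O(n^{0.6}\ln n)$ vertices are then opened.

\emph{Probability of success.} The number $\ell$ is fixed and the $f_{b}$ are bounded. Given the past, Poisson approximation therefore shows that the tree of a trial is within total variation distance $o(1)$ of the corresponding part of the Poisson tree of rate $p_{b}$, uniformly in $b$. A trial is abandoned with probability $o(1)$: that tree has bounded expected size, and a vertex with two cheap arcs appears with probability $O(\ln^{2}n/n)$. By Lemma~\ref{L-tree}, each trial succeeds with conditional probability at least $1/20$.

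Let $z\leq n^{0.1}$. Given the earlier stages, the number of candidates of cost at most $z$ is binomial. The probability that the pool suffices and all of them are tried without success is at most
\begin{equation*}
\Bigl(1-\frac{1-e^{-z/n}}{20}\Bigr)^{\delta n/2}\leq e^{-\delta z/50}.
\end{equation*}
So the $z_{b}$ are dominated by independent exponential variables of mean $K/2$. By Chernoff's bound, with probability at least $1-\exp(-n^{0.05})$ the procedure ends without failure and
\begin{equation}
\sum_{i=a}^{b}z_{i}\leq K(b-a+1)+n^{1/5}\qquad\text{for all }a\leq b.
\label{I-links}
\end{equation}
Call the output \emph{good} in this case.

\emph{Counting.} By Markov's inequality, outside a set of matrices of probability $2\exp(-n^{0.05})$, the output is good with probability at least $1/2$ over the choices in step~4. For a fixed matrix, an output determines these choices, so it has probability at most $\prod M_{b}^{-1}$. There are thus at least $\frac{1}{2}\prod M_{b}$ good outputs.

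The number of pairs $(Z,v_{0})$ is $\exp(O(\ln^{5}n))$, so w.h.p.\ this holds for all pairs. By Theorem~\ref{T-cycle}, we may take $Z=\Gamma$.

\emph{Verification.} Assume that $\theta_{n}\geq t$, and let $v_{1},v_{2},\ldots$ be a good output, with $c_{l}=c_{v_{l}v_{l-1}}$. To show that it is a chain, we first need
\begin{equation*}
c_{v_{i}v_{j}}>\sum_{l=j+1}^{i}c_{l}-(i-j-1)\theta_{n},\qquad1\leq j\leq i-2.
\end{equation*}
Within one block, this follows from step~3. If $v_{j}$ and $v_{i}$ lie in blocks $a<b$, the right-hand side is at most $\sum_{r=a}^{b}(\ell(f_{r}-t)+z_{r})+2\ell t$. This is less than $\tau_{ab}$ by \eqref{I-links}.

It remains to check the arcs into $\Gamma$ other than $(v_{1},v_{0})$. For $j\in\Gamma$, the path along $\Gamma$ from $j$ to $v_{0}$ has length $x_{v_{0}}^{0}-x_{j}^{0}$. Closing it by Lemma~\ref{L-gap} gives $x_{j}^{0}-x_{v_{0}}^{0}\leq R$. It therefore suffices that $c_{v_{i}j}>R+\sum_{l}c_{l}$, which holds because the right-hand side is $O(\sqrt{n})$ and $\tau_{0b}=\sqrt{n}\ln n$. Now \eqref{I-entropy} proves the lemma.
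\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-uniform}]
Apply Lemma~\ref{L-upper}, and apply Lemma~\ref{L-lower} to a fine finite grid of values of $t$. Since $\Phi$ is continuous, the first claim follows. By Theorem~\ref{T-cycle}, $\theta_{n}$ converges in distribution to $\zeta e^{-\zeta}$.
\end{proof}

\subsection{Number of sparsified matrices}

The family of subsets in Theorem~\ref{T-known} remains exponential in the same model.

\begin{theorem}
W.h.p.\ at least $2^{n/10^{4}}$ of the sets $V_{\pi}$ are needed to cover the solutions of problem \eqref{P-component}.
\end{theorem}
\begin{proof}
Call an arc \emph{cheap} if its cost is at most $40$. The following properties hold w.h.p.
\begin{enumerate}
\item No column has $\sqrt{n}$ costs in an interval of length $40$.
\item For each set of $\lfloor n/2\rfloor$ vertices, at most $n/10$ vertices have no cheap arc into it.
\item No set of at most $n/10^{4}$ vertices receives cheap arcs from $n/3$ vertices.
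\end{enumerate}
Indeed, union bounds give the failure probabilities $e^{-\Omega(\sqrt{n})}$, $4^{n}e^{-(2-o(1))n}$ and $4^{n}(0.004)^{n/3}$.

For $v\notin\Gamma$, put $h_{v}=\max_{j\in\Gamma}(x_{j}^{0}-s_{vj})$. Let $U$ consist of the $\lfloor n/2\rfloor$ vertices with the largest $h_{v}$, and let $y$ be the least of these values. Since $|\Gamma|\leq\ln^{4}n$, properties 1 and 2 give at least $n/3$ vertices $v$ that have $h_{v}<y-40$ and a cheap arc into $U$. For each, take its cheapest arc into $U$. By property 3, the set $U_{0}$ of heads of these arcs has at least $n/10^{4}$ elements.

For $I\subseteq U_{0}$, let $\bm{x}$ equal $\bm{x}^{0}$ on $\Gamma$, $y$ on $I$, and a sufficiently negative number elsewhere. This is a solution, since $x_{v}\leq h_{v}$ outside $\Gamma$. In $\bm{A}\bm{x}$, every row maximum is attained only in $\Gamma\cup I$, and each vertex of $I$ is the unique maximizer in one of the selected rows. So $\bm{x}\in V_{\pi}$ implies that $I$ is the part of the image of $\pi$ outside $\Gamma$. Different sets $I$ therefore need different maps $\pi$.
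\end{proof}

\section{Problem with normally distributed entries}
\label{S-N}

We now take normal entries, which are log-normal in the max-times semifield. The complete solution is then much smaller.

\begin{theorem}
\label{T-normal}
If the $a_{ij}$ are independent standard normal variables, then w.h.p.\ every chain has $(\ln n)^{O(1)}$ vertices. Consequently, $N(\bm{A})\leq\exp((\ln n)^{O(1)})$ w.h.p.
\end{theorem}

We make no attempt to reduce the powers of the logarithm.

\subsection{Random walks in a strip}

Put $b=\sqrt{2\ln n}$ and $\gamma=\ln^{-3}n$. Let $\varphi$ be the standard normal density, and let $S_{0}=0,S_{1},\ldots$ be the random walk with this step density. The \emph{range} of a finite sequence is its maximum minus its minimum. Denote by $\rho(w)$ the norm of the positive semidefinite operator $P_{w}$ with kernel $\varphi(x-y)$ on $L^{2}[0,w]$.

\begin{lemma}
\label{L-strip}
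The function $\ln\rho$ is concave. For $2\leq w\leq b-1$, we have $1/2\leq\rho(w)\leq1$ and $\rho(w+1/b)\geq e^{\gamma}\rho(w)$. Moreover, for all $x$ and $k\geq0$,
\begin{align}
\Prob(x+S_{1},\ldots,x+S_{k}\in[0,w])&\leq b\,\rho(w)^{k},
\label{I-strip}
\\
\Prob(\text{the range of }S_{0},\ldots,S_{k}\text{ is at most }w)&\leq b^{3}\rho(w+1/b)^{k}.
\label{I-range}
\end{align}
\end{lemma}
\begin{proof}
Since $P_{w}$ has a nonnegative top eigenfunction, $\rho(w)$ is the limit of $\langle1,P_{w}^{k}1\rangle^{1/k}$. Each of these functions of $w$ is log-concave by Pr\'ekopa's theorem.

The constant test function gives $\rho(w)\geq1-1/w$. After $\lceil w^{2}\rceil$ steps, the walk lies in a given interval of length $w$ with probability below $1/2$, so $\rho(w)\leq2^{-1/\lceil w^{2}\rceil}$. Hence $\ln\rho(b)\leq-1/(2b^{2})$ and $\ln\rho(8b^{2})\geq-1/(4b^{2})$. By concavity, the slope of $\ln\rho$ on $(0,b]$ is at least $1/(32b^{4})\geq b\gamma$.

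For $k\geq1$, the probability in \eqref{I-strip} is $\langle\varphi(\cdot-x),P_{w}^{k-1}1\rangle\leq\sqrt{w}\,\rho(w)^{k-1}$. Finally, a walk of range at most $w$ stays in one of at most $b^{2}$ fixed intervals of length $w+1/b$, which gives \eqref{I-range}.
\end{proof}

Define $w$, $\chi$ and $\nu>0$ by
\begin{equation*}
e^{bw}=n\ln^{-40}n,\qquad\chi=ne^{-\nu^{2}/2}=1/\rho(w-1/b).
\end{equation*}
Then $w\leq b/2$, $1\leq\chi\leq2$ and $b-2/b\leq\nu\leq b$. The \emph{heights} of a path or rooted cycle are the partial sums of $\nu-a_{ij}$ along it, starting from $0$. The density of $\nu-a_{ij}$ at $s$ is $(\chi/n)e^{\nu s}\varphi(s)$. Hence an event $F$ about the heights of a fixed sequence of $k$ distinct arcs has probability
\begin{equation}
(\chi/n)^{k}\,\E\bigl(e^{\nu S_{k}};\,F\bigr).
\label{E-tilt}
\end{equation}

\subsection{Lower bound for eigenvalue}

\begin{lemma}
\label{L-nu}
W.h.p.\ $\lambda\geq\nu$.
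\end{lemma}
\begin{proof}
Let $\ell$ be the least integer with $(\chi\rho(w))^{\ell}\geq\ln^{6}n$. Since $e^{\gamma}\leq\chi\rho(w)\leq2$, we have $2\leq\ell\leq\ln^{4}n$ and $(\chi\rho(w))^{\ell}\leq2\ln^{6}n$. The trace of $P_{w}^{\ell}$ is at least $\rho(w)^{\ell}$, so its kernel satisfies $P_{w}^{\ell}(x,x)\geq\rho(w)^{\ell}/w$ for some $x\in[0,w]$.

Let $X$ count the rooted cycles with $\ell$ arcs whose intermediate heights lie in $[-x,w-x]$ and whose final height lies in $[-1/b,0]$. Any such cycle shows that $\lambda\geq\nu$. We have $\varphi(d+z)\geq\varphi(d)/e$ for $|d|\leq w$ and $|z|\leq1/b$. Applying this to the last step in \eqref{E-tilt} gives
\begin{equation*}
\E X\geq(1-o(1))\frac{(\chi\rho(w))^{\ell}}{e^{2}bw}=\Omega(\ln^{5}n).
\end{equation*}

The heights of any path within a counted cycle have range at most $w+1/b$. Concavity gives $\chi\rho(w+2/b)\leq(\chi\rho(w))^{3}$. By \eqref{I-range} and \eqref{E-tilt}, a fixed path with $k\leq\ell$ arcs has such a range with probability at most
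\begin{equation}
n^{-k}e^{bw+1}b^{3}\cdot8\ln^{18}n\leq n^{1-k}\ln^{-20}n.
\label{I-segment}
\end{equation}

Condition on the weights of one counted cycle. Rooted cycles that share no arc with it are independent of it, and at most $\ell$ rooted cycles share all its arcs. Any other one alternates between $j\geq1$ shared paths and $j$ paths of new arcs.

The shared paths in their order, the sizes $k_{1},\ldots,k_{j}$ of the new paths, and the position of the root can be chosen in at most $\ell^{3j+1}$ ways. The inner vertices of the new paths can be chosen in at most $\prod n^{k_{i}-1}$ ways. By \eqref{I-segment}, the conditional expected number of these cycles that are counted is at most
\begin{equation*}
\ell\sum_{j\geq1}(\ell^{3}\ln^{-20}n)^{j}=o(1).
\end{equation*}
Thus $\mathop\mathrm{Var}X\leq(\ell+1)\E X=o((\E X)^{2})$, and $X>0$ w.h.p.
\end{proof}

\subsection{Number of vertices in a chain}

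\begin{proof}[Proof of Theorem~\ref{T-normal}]
W.h.p.\ $\Delta\leq3b$. By \eqref{I-chord} and Lemma~\ref{L-nu}, the height then rises by at most $3b$ along any part of the path of a chain.

Put $L=\lceil\ln^{5}n\rceil$. We have $\chi\rho(w-2/b)\leq e^{-\gamma}$. By \eqref{I-range} and \eqref{E-tilt}, the expected number of paths with $L$ arcs and range at most $w-3/b$ is at most $n^{2}b^{3}e^{-\gamma L}=o(1)$. So w.h.p.\ there are none.

Put $w'=w-4/b$. Call a path a \emph{drop} if its final height is below $-w'$ and all other heights lie in $[-w',0]$. By \eqref{I-strip} and \eqref{E-tilt}, the expected number of drops is at most
\begin{equation*}
ne^{-\nu w'}b\chi\sum_{k\geq1}(\chi\rho(w'))^{k-1}=O(\ln^{43.5}n).
\end{equation*}
So w.h.p.\ there are at most $\ln^{44}n$ drops. A path that is minimal under inclusion among those along which the height falls by more than $w'$ is a drop.

Consider $mL$ consecutive arcs of a chain that contain no drop. There the height is never more than $w'$ below its running maximum. Each group of $L$ arcs has range above $w'+1/b$, so it raises the running maximum by more than $1/b$. Hence $m/b<3b$, that is, $m<6\ln n$.

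It follows that every $\lceil6\ln n\rceil L$ consecutive arcs of a chain contain a drop. Disjoint parts of a path contain different drops, so a chain has $O(\ln^{50}n)$ vertices. Lemma~\ref{L-chains} gives the bound on $N(\bm{A})$.
\end{proof}

\section{Problem with arbitrary perturbed matrix}
\label{S-P}

We now show that subexponential size does not depend on the entries being identically distributed.

\begin{theorem}
\label{T-smoothed}
Let $a_{ij}=\bar{a}_{ij}+\sigma Z_{ij}$, where the $\bar{a}_{ij}$ are arbitrary numbers in an interval of length one, $0<\sigma\leq1$, and the $Z_{ij}$ are independent standard normal variables. With probability at least $1-2/n$,
\begin{equation*}
\ln N(\bm{A})\leq C\sqrt{n/\sigma}\,\ln n,
\end{equation*}
where $C$ is an absolute constant.
\end{theorem}

The size is thus $e^{o(n)}$ w.h.p.\ whenever $\sigma n/\ln^{2}n\to\infty$. By Example~\ref{X-exp}, it can be exponential w.h.p.\ when $\sigma\leq1/(10n\sqrt{\ln n})$.

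\subsection{Number of nearly optimal sets}

\begin{lemma}
\label{L-near}
Let $\mathcal{F}$ be a nonempty family of $k$-element subsets of an $m$-element set. Let the elements have independent weights $w_{i}$ with densities $f_{i}(z)\leq\Lambda\Prob(w_{i}>z)$. For $D>0$, put $r=\Lambda D$. Then the expected number of members of $\mathcal{F}$ whose total weight is within $D$ of the maximum is at most
\begin{equation*}
m^{r}\exp\bigl(11r+7\sqrt{rk}\bigr).
\end{equation*}
\end{lemma}
\begin{proof}
By Pajor's lemma, it suffices to count the sets shattered by these members. Let $F^{\ast}$ be a member of maximum weight. Fix a set $J$ with $d$ elements, and condition on the weights outside $J$. For $I\subseteq J$, put
\begin{equation*}
h(I)=\max\{w(F\setminus J):F\in\mathcal{F},\ F\cap J=I\}.
\end{equation*}
The set $J$ is shattered exactly when all the numbers $h(I)+w(I)$ are finite and within $D$ of each other. Let $Q$ be the set of weight vectors on $J$ for which this holds, and suppose that $Q$ is nonempty.

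For $w,w'\in Q$, take $I=\{i:w_{i}>w_{i}'\}$. Then
\begin{equation*}
\|w-w'\|_{1}=(w-w')(I)-(w-w')(J\setminus I)\leq2D.
\end{equation*}
So $Q$ is compact and has volume at most $(4D)^{d}/d!$. Choose $z\in Q$ to maximize $\prod_{i\in J}\Prob(w_{i}>z_{i})$. The assumption on the densities implies $\Prob(w_{i}>z_{i})\leq e\,\Prob(w_{i}>z_{i}+1/\Lambda)$, and therefore
\begin{equation*}
\Prob(Q)\leq\frac{(4er)^{d}}{d!}\,\Prob(w_{i}>z_{i}+1/\Lambda\text{ for all }i\in J).
\end{equation*}
On the last event, the set $I=F^{\ast}\cap J$ satisfies
\begin{equation*}
0\geq h(J)+w(J)-h(I)-w(I)\geq-D+|J\setminus I|/\Lambda,
\end{equation*}
so $|J\setminus F^{\ast}|\leq r$. Removing the conditioning, we find
\begin{equation*}
\Prob(J\text{ is shattered})\leq\frac{(4er)^{d}}{d!}\,\Prob(|J\setminus F^{\ast}|\leq r).
\end{equation*}
The sum over all $J$ is at most
\begin{equation*}
\sum_{i\leq r}\sum_{j\geq0}\binom{m}{i}\binom{k}{j}\frac{(4er)^{i+j}}{i!\,j!}
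\leq m^{r}e^{4er}\sum_{j\geq0}\frac{(4erk)^{j}}{(j!)^{2}}
\leq m^{r}e^{4er+4\sqrt{erk}}.
\qedhere
\end{equation*}
\end{proof}

\subsection{Derivation of smoothed bound}

\begin{proof}[Proof of Theorem~\ref{T-smoothed}]
Any path can be closed by one arc, so its length is at least $-\Delta$. By \eqref{I-chord}, the path of a chain has length at most $\Delta$. Its weight is therefore within $2\Delta$ of the maximum over all paths with the same number of arcs.

Put $z_{0}=\sqrt{6\ln n}$. With probability at least $1-1/n$, all $|Z_{ij}|\leq z_{0}$, and then $2\Delta\leq D=2+4\sigma z_{0}$.

The hazard rate $\varphi(z)/\Prob(Z>z)$ of the normal law is at most $z_{0}+1$ for $z\leq z_{0}$. Take the law whose hazard rate is the minimum of this function and $z_{0}+1$. Independent variables $Z_{ij}'$ with that law can be coupled so that $Z_{ij}'=Z_{ij}$ whenever $Z_{ij}\leq z_{0}$.

For each $k<n$, apply Lemma~\ref{L-near} to the arc sets of the paths with $k$ arcs and the weights $\bar{a}_{ij}+\sigma Z_{ij}'$. Here $m=n^{2}$, $\Lambda=(z_{0}+1)/\sigma$ and $1\leq r=O(\sigma^{-1}\ln n)$. After summation over $k$, Markov's inequality shows that
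\begin{equation*}
\ln N(\bm{A})=O(r\ln n+\sqrt{rn})
\end{equation*}
with probability at least $1-2/n$. By Lemma~\ref{L-chains}, we also have $\ln N(\bm{A})\leq n$. Since $\min(n,r\ln n)\leq\sqrt{rn\ln n}$, the theorem follows.
\end{proof}

\section{Conclusions}
\label{S-C}

We have shown that the complete solution of the component problem, although exponential in the worst case, has subexponential size for uniform and normal random matrices and for slightly perturbed matrices with bounded entries. For uniform entries we have found its exact exponent and the limit law of that exponent. Backtracking over chains computes the solution in time proportional to its size, after cubic preprocessing. In the uniform model, a covering by sparsified matrices remains exponential.

Several questions are left open. We do not know whether the bound for normal entries can be made polynomial, or whether the exponent $1/2$ in the smoothed bound is optimal for fixed $\sigma$. For the composite problem we have only upper bounds, and only when $\lambda\leq\mathbb{1}$.

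\end{document}
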